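\documentclass[letterpaper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\out}{\mathrm{out}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf Synchronization of Coupled Oscillators:\\
Continuing the Inverse Kuramoto Series to Its Stability Threshold Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Taylor series of the inverse Kuramoto map describes the branch of synchronized states that grows out of the in-phase state as the natural frequencies are scaled up. The synchronization threshold of this branch is the scale at which it ends or loses exponential stability. We determine how much of the branch the series is guaranteed to cover, and how hard it is to go further. The series converges whenever the network stays phase cohesive under every increase of its edge weights. Hence its radius of convergence is at least the threshold divided by $n-1$ on weighted graphs with $n$ nodes, and by $2n^{2/3}$ on unweighted graphs. Both orders are attained. Our main result is that comparing the threshold with a given number is PSPACE-complete, even on unweighted graphs, when the frequencies are rational numbers written in binary. Approximating it is PSPACE-hard within a factor $n^{1-\varepsilon}$ on weighted graphs and $n^{2/3-\varepsilon}$ on unweighted graphs, while the factors $n-1$ and $\lceil 2n^{2/3}\rceil$ are achieved in polynomial time.
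\end{abstract}

\section{INTRODUCTION}

\paragraph*{Problem description and motivation}
Start a network of Kuramoto oscillators in phase and slowly scale up its natural frequencies. The network follows a branch of stable synchronized states until that branch ends or becomes unstable. Locating this threshold is a basic problem about coupled oscillators. For a lossless power network with fixed voltage magnitudes, it is the loading margin that continuation power flow is used to find~\cite{AC}.

The threshold is understood for trees and for complete graphs~\cite{DCB,VM}. For general graphs, D\"orfler, Chertkov and Bullo~\cite{DCB} proposed a linear test that is accurate on many examples, and Jafarpour and Bullo~\cite{JB} proved a more conservative version. Huang, Jafarpour and Bullo~\cite{HJB} recognized the quantity in these tests as the first term of the Taylor series of the inverse Kuramoto map. They gave a recursion for all terms and proposed the truncations as a hierarchy of cheap tests. Convergence is proved in~\cite{HJB}, and for a related series in~\cite{JHB}, on balls whose radii depend on the norm of a projection matrix. Their simulations show good accuracy far outside these balls. The holomorphic embedding method for power flow continues a similar series by Pad\'e approximation~\cite{Trias,LTSW}.

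Two questions arise. How close to the threshold must the series converge? And can an efficient procedure, based on the series or not, cover the remaining distance? Earlier hardness results concern the existence of a solution with given properties. Lossless power flow with angle limits is strongly NP-hard~\cite{BV}, and detecting a second stable state of a weighted network is NP-hard~\cite{Taylor}. They do not address the branch described by the series, which is unique, starts at a known point, and involves no choice among solutions.

\paragraph*{Contribution}
We answer both questions in the worst case. First, we give a real criterion for complex convergence: the series converges if phase cohesiveness survives every increase of the edge weights (Theorem~\ref{thm:conv}). It follows that the series reaches the threshold up to a factor $n-1$, or $2n^{2/3}$ on unweighted graphs (Theorem~\ref{thm:reach}). Both orders are attained.

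Second, we prove that comparing the threshold of the branch with a given number is PSPACE-complete, even for unweighted graphs with rational frequencies in binary (Theorem~\ref{thm:main}). The problem stays PSPACE-hard if one only asks for an estimate that improves either factor above by $n^{\varepsilon}$. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, there is no sharp polynomial-time test for this threshold, and no polynomial-time certificate has a better worst-case exponent than the disc of convergence itself. The key step is a sinusoidal network with positive weights that imitates, near one value of the scale, an arbitrary complex coupling between two oscillators.

Several ingredients have precedents. Homotopy methods for fixed points are PSPACE-complete to follow~\cite{GPS}. Richter-Gebert and Kortenkamp~\cite{RK} used the monodromy of angle bisection to prove hardness in dynamic geometry, and our square-root memory is of the same kind. We reuse memory as in reversible computation~\cite{Bennett}, and build interactions from small perturbations in the spirit of~\cite{KKR}. Groups of oscillators with zero order parameter can rotate freely against each other, a fact exploited by Sclosa~\cite{Sclosa}. The exponent $2/3$ comes from a layer count like that of Even and Tarjan~\cite{ET}.

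\section{Notation}
Let $G$ be a connected simple graph with $n\ge2$ nodes and weights $a_e>0$. It is \emph{unweighted} if all $a_e=1$. Its incidence matrix is $B$, its diagonal weight matrix is $\cA$, and its Laplacian is $L=B\cA B^\top$, with pseudoinverse $L^\dagger$. For an edge vector $\mathbf{w}$, put $L_{\mathbf w}=B\cA\operatorname{diag}(\mathbf w)B^\top$. Scalar functions act on vectors entrywise, $|\cdot|$ is the Euclidean norm, and $\ii=\sqrt{-1}$. The real and complex node vectors with zero sum form $\one_n^\perp$ and $\one_\complex^\perp$. For a node set $S$, let $\omega(S)=\sum_{i\in S}\omega_i$, let $\partial S$ be the set of edges leaving $S$, and let $a(\partial S)$ be their total weight. As in~\cite{JB}, we identify the embedded cohesive subset with
\[
S^G(\gamma)=\{\mathbf x\in\one_n^\perp : \|B^\top\mathbf x\|_\infty\le\gamma\},\qquad 0\le\gamma<\pi/2 .
\]

\section{Heterogeneous Kuramoto model}
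Given a nonzero $\omega\in\one_n^\perp$ and a scale $t\ge0$, consider
\begin{equation}\label{eq:model}
\dot\theta=t\omega-B\cA\sin(B^\top\theta).
\end{equation}
The scale is the inverse of the coupling strength. System~\eqref{eq:model} is the gradient flow of the \emph{energy} $-\sum_{ij}a_{ij}\cos(\theta_i-\theta_j)-t\omega^\top\theta$, where the sum is over edges. An equilibrium is exponentially stable modulo rotations exactly when the Hessian $L_{\cos(B^\top\theta)}$ is positive definite on $\one_n^\perp$. We then call it \emph{stable}.

\begin{definition}[\textbf{Principal branch and threshold}]
The \emph{principal branch} is the maximal continuous curve $\theta:[0,T)\to\one_n^\perp$ such that $\theta(0)=0$ and each $\theta(t)$ is a stable equilibrium of~\eqref{eq:model}. We call $T$ the \emph{synchronization threshold}.
\end{definition}\smallskip

By the implicit function theorem, the branch exists, is unique, and is real analytic. With $\eta=B^\top L^\dagger\omega$, its Taylor series is the series of~\cite{HJB},
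\begin{equation}\label{eq:series}
B^\top\theta(t)=\sum_{j\ge0}t^{2j+1}A_{2j+1}(\eta),\qquad A_1(\eta)=\eta .
\end{equation}
Let $R$ be its radius of convergence in $t$. Summing the equilibrium equations over a node set gives the well-known cut bound
\begin{equation}\label{eq:mu}
T\le\frac1\mu,\qquad \mu=\max_{0<|S|<n}\frac{|\omega(S)|}{a(\partial S)}=\min\{\|\mathbf f\|_\infty : B\cA\mathbf f=\omega\}.
\end{equation}
The last equality is the max-flow min-cut theorem, so $\mu$ is computable in polynomial time.

A \emph{product network} is one whose nodes have positive integer masses $m_i$ and whose edges have weights $a_{ij}=m_im_j$.

\begin{lemma}[\textbf{Removing the weights}]\label{lem:blow}
In a product network, replace node $i$ by $m_i$ nonadjacent copies with frequency $\omega_i/m_i$, and each edge by a complete bipartite graph. The resulting unweighted network has the same threshold, and its Taylor series has the same components, with repetitions.
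\end{lemma}\smallskip
\begin{proof}
A state that is constant on the copies of each node is an equilibrium exactly when it comes from an equilibrium of the product network. The principal branch has this form near $t=0$, hence throughout by analyticity. At such a state, the Hessian preserves the vectors that are constant on copies, and its quadratic form on them is the weighted Hessian. On zero-sum vectors supported on the copies of $i$, it multiplies by the $i$th diagonal entry of the weighted Hessian divided by $m_i$. That entry is positive when the weighted state is stable. So the two notions of stability agree.
\end{proof}

\section{Synchronization threshold of the Kuramoto model}
We begin with convergence. The observation behind the next theorem is that the imaginary parts of complex phases act on the real parts only by increasing the weights.

\begin{theorem}[\textbf{Convergence under reinforcement}]\label{thm:conv}
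Let $\gamma<\pi/2$. Suppose that, for every diagonal $\cA'\ge\cA$, the equation $\omega=B\cA'\sin(B^\top\mathbf x)$ has a solution in $S^G(\gamma)$. Then:
\begin{enumerate}[(i)]
\item the principal branch extends holomorphically to a neighborhood of the strip $|\Re t|\le1$, and $R,T>1$;
\item $\|A_k(\eta)\|_\infty\le4\gamma/\pi$ for every odd $k$.
\end{enumerate}
\end{theorem}\smallskip
\begin{proof}
For part (i), consider $\cK(\mathbf z)=B\cA\sin(B^\top\mathbf z)$ on the convex set
\[
\mathcal T=\{\mathbf z\in\one_\complex^\perp:\|B^\top\Re\mathbf z\|_\infty<\pi/2\}.
\]
As noted in the appendix of~\cite{HJB}, $\Re\cos y>0$ when $|\Re y|<\pi/2$. So the derivative of $\cK$ has positive definite Hermitian part on $\one_\complex^\perp$. Integrating along segments shows that $\cK$ is injective on $\mathcal T$. Hence it is biholomorphic onto an open set. The same holds for any positive weights.

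We claim that $\cK(\mathcal T)$ contains the connected set $\Sigma=\{s\omega+\ii\nu: -1\le s\le1,\ \nu\in\one_n^\perp\}$. If $\mathbf x+\ii\mathbf v\in\mathcal T$ is mapped to $s\omega+\ii\nu\in\Sigma$, then
\begin{align*}
s\omega&=B\cA\operatorname{diag}(\cosh B^\top\mathbf v)\sin(B^\top\mathbf x),\\
\nu&=B\cA\operatorname{diag}(\cos B^\top\mathbf x)\sinh(B^\top\mathbf v).
\end{align*}
For $s\ne0$, apply the hypothesis to $\cA'=|s|^{-1}\cA\operatorname{diag}(\cosh B^\top\mathbf v)$. Injectivity and oddness give $\mathbf x\in S^G(\gamma)$. For $s=0$ they give $\mathbf x=0$. The second equation now yields $\mathbf v^\top\nu\ge\cos(\gamma)\,\mathbf v^\top L\mathbf v$, which bounds $\mathbf v$ in terms of $\nu$. Thus preimages of bounded subsets of $\Sigma$ lie in compact subsets of $\mathcal T$. So $\Sigma\cap\cK(\mathcal T)$ is closed in $\Sigma$. It is also open in $\Sigma$ and contains $0$, which proves the claim.

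The extension is $t\mapsto\cK^{-1}(t\omega)$. For $t\in[0,1]$ it is real and lies in $S^G(\gamma)$, so it is stable.

For part (ii), each component $y(t)$ of~\eqref{eq:series} satisfies $|\Re y|\le\gamma$ on the unit circle. Its $k$th coefficient is real and equals $\frac1\pi\int_0^{2\pi}\Re y(e^{\ii s})\cos(ks)\,ds$. The bound follows.
\end{proof}

\begin{remark}
On a tree the hypothesis reduces to $\|\eta\|_\infty\le\sin\gamma$, so the theorem recovers the exact radius. In general, divergence at a cohesive state forces a form of Braess's paradox~\cite{WT}: strengthening some edges must destroy cohesiveness. We do not claim that the criterion contains the balls of~\cite{HJB,JHB}.
\end{remark}\smallskip

\begin{theorem}[\textbf{Reach of the Taylor series}]\label{thm:reach}
Let $D=n-1$, or let $G$ be unweighted and $D=2n^{2/3}$. Then:
\begin{enumerate}[(i)]
\item $\min\{R,T\}\ge1/(D\mu)\ge T/D$, and $\|A_k(\eta)\|_\infty\le2(D\mu)^k$ for every odd $k$;
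\item for an absolute constant $C$, there are arbitrarily large weighted networks with $R\le CT/n$, and unweighted networks with $R\le CT/n^{2/3}$.
\end{enumerate}
\end{theorem}\smallskip
\begin{proof}
For part (i), let $s>0$ and $\cA'\ge\cA$. Suppose that $s\omega=B\cA'\sin\mathbf y$, where $\mathbf y=B^\top\mathbf x$ and $M=\|\mathbf y\|_\infty<\pi/2$. Put $\epsilon=\pi s\mu/2$. We show that $M\le D\epsilon$.

Take a level $r$ strictly between two consecutive values of $\mathbf x$, and let $S=\{i:x_i>r\}$. Every edge of $\partial S$ carries flow out of $S$, so
\[
\frac2\pi\sum_{e\in\partial S}a_e|y_e|\le\sum_{e\in\partial S}a'_e\sin|y_e|=s\,\omega(S)\le s\mu\,a(\partial S).
\]
The weighted mean of $|y_e|$ over $\partial S$ is therefore at most $\epsilon$. In particular, consecutive values of $\mathbf x$ differ by at most $\epsilon$, and $M\le(n-1)\epsilon$.

Now let $G$ be unweighted, and let $r$ range over the interval of length $M$ spanned by an edge with $|y_e|=M$. Then $\partial S$ has at least $M/\epsilon$ edges, and at least half of them have $|y_e|\le2\epsilon$. If $k_r$ nodes have values within $2\epsilon$ of $r$, then $k_r^2/4\ge M/(2\epsilon)$, because $G$ is simple. Integrating over $r$ gives $4\epsilon n\ge M\sqrt{2M/\epsilon}$, that is, $M\le2n^{2/3}\epsilon$.

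Fix $0<\tau<1/(D\mu)$. The set of $s\in[0,\tau]$ for which a solution with $M<\pi/2$ exists contains $0$. It is open by the implicit function theorem, and closed by the bound just proved. So Theorem~\ref{thm:conv} applies to $\tau\omega$ with $\gamma=\pi D\mu\tau/2$. Let $\tau\to1/(D\mu)$ and use~\eqref{eq:mu}.

Part (ii) is proved in Section~\ref{sec:ex}.
\end{proof}

We now state the main result. To \emph{approximate $T$ within a factor $\alpha$} means to output $\widehat T$ with $\widehat T\le T\le\alpha\widehat T$.

\begin{theorem}[\textbf{Complexity of the synchronization threshold}]\label{thm:main}
Let weights and frequencies be rational numbers written in binary, and fix $\varepsilon\in(0,2/3)$. Then:
\begin{enumerate}[(i)]
\item deciding whether $T\ge\tau$, for a given rational $\tau>0$, is PSPACE-complete, also on unweighted graphs;
\item deciding whether~\eqref{eq:series} has an analytic continuation along $[0,1/2]$ is PSPACE-hard on unweighted graphs;
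\item approximating $T$ is PSPACE-hard within a factor $n^{1-\varepsilon}$ on weighted graphs, and within $n^{2/3-\varepsilon}$ on unweighted graphs;
\item $T$ can be approximated in polynomial time within a factor $n-1$ on weighted graphs, and within $\lceil2n^{2/3}\rceil$ on unweighted graphs.
\end{enumerate}
\end{theorem}\smallskip
\begin{proof}
Deciding the truth of a quantified Boolean formula is PSPACE-complete~\cite{SM}. Given a formula of length $N$, put $\ell=N^{2k}$ for a large constant $k$. Theorem~\ref{thm:red} in the Appendix constructs in polynomial time a product network with at most $CN^2\ell$ nodes, each of mass at most $100\sqrt\ell$. If the formula is false, then $T>1/2$. If it is true, then $T<1/\ell$ and the series has no continuation along $[0,1/\ell]$. Lemma~\ref{lem:blow} gives an unweighted network with the same properties and at most $100CN^2\ell^{3/2}$ nodes. For $k$ large, the gap $\ell/2$ exceeds $n^{1-\varepsilon}$ for the first network and $n^{2/3-\varepsilon}$ for the second. Since PSPACE is closed under complement, this proves parts (ii) and (iii) and the hardness in part (i).

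For membership in part (i), we use Canny's theorem~\cite{Canny}: whether two rational points lie in the same connected component of a semialgebraic set, given by rational polynomial equations and inequalities of bounded degree, is decidable in PSPACE. Ground one node. Use as coordinates $t$, the numbers $\cos\theta_i$ and $\sin\theta_i$, and the factors in a decomposition $U\Delta U^\top$ of the grounded Hessian, with $U$ unit lower triangular and $\Delta$ positive diagonal. The stable equilibria with $0\le t<\tau$ then form a semialgebraic set $Y$ with a description of polynomial size and bounded degree.

The projection of $Y$ to $[0,\tau)$ is a local homeomorphism. So the component of the in-phase state at $t=0$ is the graph of the principal branch over $[0,\min\{T,\tau\})$. This curve is bounded and semialgebraic, so it has a limit at its right end. Hence $T\ge\tau$ exactly when the in-phase state is connected, within $Y\cup\{t=\tau\}$, to a point of the hyperplane $\{t=\tau\}$.

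For part (iv), output $1/(\lceil D\rceil\mu)$ and apply Theorem~\ref{thm:reach}(i).
\end{proof}

\begin{remark}
\begin{enumerate}
\item Part (iii) applies to every polynomial-time way of estimating $T$ from the coefficients in~\eqref{eq:series}, including truncation and Pad\'e approximation.
\item The hard networks use frequencies with polynomially many bits. Their stability margin becomes exponentially small, and some phase differences exceed $\pi/2$. The theorem does not concern the existence of an equilibrium in $S^G(\gamma)$ at a fixed scale, which has a convex formulation~\cite{Convex}. Nor does it exclude other stable states beyond $T$.
\end{enumerate}
\end{remark}

\section{An extremal example}\label{sec:ex}
We prove Theorem~\ref{thm:reach}(ii). Let $\ell$ be a large perfect square and $q=2\sqrt\ell$. Take a path of $\ell+1$ nodes of mass $q$, and close it into a ring through two adjacent nodes of mass $1$. The ends of the path have frequencies $\pm q^2$, and all other frequencies vanish.

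Let $y$ be the phase difference between the two nodes of mass $1$. There is a curve of equilibria on which the edges of weight $q$ have angle $\psi=\arcsin(q^{-1}\sin y)$, the edges of weight $q^2$ have angle $\vartheta=(y+2\psi)/\ell$, and
\[
t=\tau(y):=\sin\vartheta+\frac{\sin y}{4\ell}.
\]
For $0\le y\le\ell$ we have $\cos\vartheta\ge1/2$, so $\ell\tau'(y)\ge1/4-o(1)>0$. Also $\tau(\ell)\to\sin1$. In the Hessian, the edge of weight $1$ has conductance $\cos y\ge-1$. The other edges have positive conductances and total resistance at most $1/2+o(1)<1$. So these equilibria are stable, and $T>1/2$.

On compact subsets of $\complex$, $\ell\tau(w)$ converges uniformly to $w+\frac14\sin w$. On the disc $|w|\le4$ this limit has modulus below $10.9$, and it has the interior critical point $\pi+\ii\operatorname{arccosh}4$. By Hurwitz's theorem, $\tau'$ vanishes somewhere in the disc for large $\ell$. If $R>11/\ell$, the identity $y(\tau(w))=w$ would extend from a neighborhood of $0$ to the whole disc, which is impossible at a critical point. Hence $R\le22\,T/\ell$. The ring has $\ell+3$ nodes, and its unweighted version from Lemma~\ref{lem:blow} has $2(\ell+1)\sqrt\ell+2$ nodes. This proves both claims.

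\section{Conclusion}
The inverse Kuramoto series reaches the threshold of the principal branch up to a factor of order $n$ on weighted graphs and $n^{2/3}$ on unweighted graphs. Estimating that threshold with a better exponent is PSPACE-hard for frequencies given in binary. Unless $\mathrm P=\mathrm{PSPACE}$, any proof that an efficient test locates it sharply must therefore use further properties of the networks considered. We leave open whether PSPACE-hardness persists for planar graphs or for frequencies of bounded bit length.

\section*{Appendix}
This appendix constructs the networks used in Theorem~\ref{thm:main}. We encode a formula in a curve of solutions of quadratic equations, realize the curve with complex couplings, and then realize complex couplings with positive weights.

Let $N\ge2$ be the length of the formula and $\ell=N^{2k}$, with $k$ a sufficiently large constant. A quantity is \emph{moderate} if its size is at most $2^{N^c}$ for some $c$ independent of the formula. We fix parameters one at a time, ending with two small numbers $h$ and $\delta$. Each has the form $2^{\pm N^c}$, where $c$ is a constant that is large in terms of the earlier choices. So each has polynomially many bits.

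Constants in $O(\cdot)$ are moderate and independent of $h$ and $\delta$. Constants in $O_h(\cdot)$ may also depend polynomially on $1/h$. For energies, these symbols also bound the first two derivatives in the state variables, and we drop additive terms that do not depend on the state. The letter $C$ denotes absolute constants.

\begin{lemma}[\textbf{A curve that evaluates a formula}]\label{lem:curve}
There are $p\le CN$, a map $F:\real^p\to\real^{p-1}$, a function $o(\xi)=\xi_p+\mathrm{const}$, and a smooth curve $\Gamma:[0,1]\to F^{-1}(0)$ with $\Gamma(0)=0$ and $\Gamma_1(s)=s$, such that:
\begin{enumerate}[(i)]
\item each component $F_k$ is $l_k(\xi)$ or $l_k(\xi)-\xi_{j(k)}^2$, with $l_k$ linear and $j(k)\ne1$;
\item the coefficients, the curve, and the inverse Jacobian of $\xi\mapsto(\xi_1,F(\xi))$ along the curve are moderate, and the coefficients are computable to polynomially many bits in polynomial time;
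\item $|o(0)|\le0.05$, and $o\ge-0.05$ along $\Gamma$;
\item if the formula is false, then $|o|\le0.05$ along $\Gamma$; if it is true, then $o(\Gamma(1))\ge0.95$.
\end{enumerate}
\end{lemma}\smallskip
\begin{proof}
Use truth values $\pm1$. Let $\varphi_0(b_1,\dots,b_K)$ be the quantifier-free part. Obtain $\varphi_k(b_{k+1},\dots,b_K)$ from $\varphi_{k-1}$ by taking the maximum over $b_k$ if this variable is existential, and the minimum otherwise. Then $\varphi_K$ is the truth value.

We build circuits from affine maps, squares, absolute values, and complex square roots that are followed continuously. Products, minima and maxima are expressible with these gates. The circuit $\mathcal C_k$ has a clock $u$ and inputs $b=(b_{k+1},\dots,b_K)$, ranging over
\[
\mathcal X_k=\big(\{0\}\times[-1,1]^{K-k}\big)\cup\big([0,1]\times\{\pm1\}^{K-k}\big).
\]
We maintain the following properties. All gate values are continuous on $\mathcal X_k$ and bounded by $C$. Radicands have modulus at least $1/2$, and the roots equal $1$ at $u=0$. The output $\out_k$ lies in $[-1,1]$ and equals $\varphi_k(b)$ at $u=1$.

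The circuit $\mathcal C_0$ evaluates $\varphi_0$ using minima, maxima and sign changes. To build $\mathcal C_k$, put $r_j=\min\{1,\max\{0,5u-j+1\}\}$ for $j=1,\dots,5$. Feed one copy of $\mathcal C_{k-1}$ with the clock $u'=r_1-r_3+r_5$, the bit $b_k=2r_4-1$, and $b$. This input lies in $\mathcal X_{k-1}$, because $u'=0$ whenever $u=0$ or $0<r_4<1$. Let $w$ be the continuous solution of
\[
w^2=1-2r_2+2\ii\min\{r_2,1-r_2\}\,\out_{k-1},\qquad w=1\text{ at }u=0 .
\]
The radicand equals $1$ for $u\le1/5$ and $-1$ for $u\ge2/5$. In between, $u'=1$ and $b_k=-1$. So the radicand travels along $|\Re z|+|\Im z|=1$, above or below the origin according to the sign of $\varphi_{k-1}(-1,b)$. At $u=1$ we therefore have $w=\ii\varphi_{k-1}(-1,b)$ and $\out_{k-1}=\varphi_{k-1}(1,b)$. Define $\out_k$ as the maximum or minimum of $\Im w$ and $\out_{k-1}$, according to the quantifier. This completes the induction.

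For $u\in[0,1]$, run $\mathcal C_K$ with clock $\min\{2u,1\}$ and output $o=\max\{0,\min\{2u-1,\out_K\}\}$. This output is nonnegative and starts at $0$. It vanishes identically for a false formula, and ends at $1$ for a true one. There are at most $CN$ gates.

Replace each $|x|$ by the positive solution $x'$ of $x'^2=x^2+\epsilon_0^2$. At each complex root, take the value nearest the old one. Every gate is $C$-Lipschitz near its old inputs, so all values change by at most $C^{CN}\epsilon_0$. We choose $\epsilon_0$ to make this at most $0.05$. The gate equations form a block triangular system of degree at most two, with $\xi_1=u$ free. Its Jacobian has bounded entries, and its diagonal blocks are $1$, $2x'\ge2\epsilon_0$, or multiplication by $2w$. By Cramer's rule its inverse is moderate, and the solution curve is smooth.

Write the quadratic terms as combinations of squares of linear forms $r$. For each such square, add variables and equations $\xi_j=r$ and $\xi_{j'}=\xi_j^2$, and replace $r^2$ by $\xi_{j'}$. Eliminating the new variables from the linearized system returns the old one, so the inverse Jacobian stays moderate. List the output last and translate the starting point to the origin. This gives the form in (i). The starting point is computed by evaluating the circuit at $u=0$.
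\end{proof}

Let $J$ index the nonlinear components of $F$. For each $k\in J$, append a coordinate $\alpha_k$ to $\xi$, the component $2\alpha_k$ to $F$, and a zero to $\Gamma$. Properties (ii)--(iv) are unaffected. Write $u=\xi_1$ and
\[
U_s(\xi)=|F(\xi)|^2+(u-s)^2 .
\]
This function and its gradient vanish at $\Gamma(s)$. By (ii), we can fix $\sigma$ and then $\rho$ in $(0,1)$ so that, for all $s\in[0,1]$,
\begin{equation}\label{eq:rho}
\nabla^2U_s(\xi)\succeq\sigma I,\qquad |o(\xi)-o(\Gamma(s))|\le0.05\qquad\text{if }|\xi-\Gamma(s)|\le2\rho .
\end{equation}
Fix $\kappa\le\sigma\rho^2/100$. Add one more variable $\zeta$, and put
\[
P=\zeta^2+\tfrac13\zeta^3+2o(\xi)\zeta,\qquad V=U_0-2u+\kappa P .
\]
Since $\partial_\zeta P=(\zeta+1)^2+2o-1$, there is no critical point where $o>1/2$. Let $d\le CN$ be the dimension of $(\xi,\zeta)$. All later estimates hold on a ball about $0$ of moderate radius that contains the points with $\operatorname{dist}(\xi,\Gamma)\le2$ and $|\zeta|\le3$.

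\begin{lemma}[\textbf{Realization by complex couplings}]\label{lem:phasor}
For small $h$, there are an invertible linear substitution $(\xi,\zeta)\mapsto(x_1,\dots,x_d)$ and explicit complex numbers $c_{jk}=O_h(1)$ such that, with $x_0=0$,
\[
H(x):=-\sum_{0\le j<k\le d}\Re\big(c_{jk}e^{\ii(x_j-x_k)}\big)+2\kappa h^{-6}x_d=V(\xi,\zeta)+O(h).
\]
Here $x_1=hu$, the other rows of the substitution are $O(h^2)$, and its inverse is $O_h(1)$.
\end{lemma}\smallskip
\begin{proof}
Set $x_1=hu$, $x_j=h^4\xi_j$ for $2\le j\le p$, and $x_d=h^2\zeta$. The remaining phases are $\tilde x_k=h^2\xi_{j(k)}+h^4\alpha_k$ for $k\in J$. Define
\[
X_1=\frac{e^{\ii x_1}-1}{\ii h},\quad X_j=\frac{e^{\ii x_j}-1}{\ii h^4},\quad X_d=\frac{e^{\ii x_d}-1}{\ii h^2},\quad Y_k=\frac{2}{h^4}\big(1+\ii h^2X_{j(k)}-e^{\ii\tilde x_k}\big).
\]
The exponential series gives, together with two derivatives in $(\xi,\zeta)$,
\[
X_1=u+O(h),\quad X_j=\xi_j+O(h^4),\quad X_d=\zeta+O(h^2),\quad Y_k=\xi_{j(k)}^2-2\ii\alpha_k+O(h^2).
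\]
Therefore the function
\begin{multline*}
\sum_{k\notin J}|l_k(X)|^2+\sum_{k\in J}|l_k(X)-Y_k|^2+|X_1-1|^2\\
+\kappa\Big(|X_d|^2+2\Re\big(o(X)\overline{X_d}\big)+2h^{-6}(x_d-\sin x_d)\Big)
\end{multline*}
equals $V+O(h)$, where the sums run over the original components of $F$. Apart from the term linear in $x_d$, it is a Hermitian form in $e^{\ii x_0},\dots,e^{\ii x_d}$. The diagonal terms are constant, and the others define the $c_{jk}$.
\end{proof}

We next build the couplings. Let $q=100\sqrt\ell$ and $t_0=\sin(\pi/(4\ell))<1/\ell$. Nodes are \emph{heavy}, with mass $q$, or \emph{light}, with mass $1$. The phases $x_j$ will belong to heavy nodes called \emph{hubs}.

An \emph{arm} of length $r$ and load $\nu$ is a path that starts at a hub, passes through $r$ new heavy nodes, and ends at a new light node, its \emph{tip}. It adds $q^2\nu$ to the frequency of its last heavy node and $-q^2\nu$ to that of the hub. A \emph{coupler} of size $\ell_*\in\{\ell,\ell+1\}$ has four arms at each of two hubs. They are indexed by $a\in\{\pm1,\pm3\}$, have lengths $|a|\ell_*$, and have loads $\nu_a$ and $\nu'_a$ of modulus at most $1.1$. Every tip at the first hub is joined to every tip at the second. The \emph{reference loads} are
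\[
\nu_a=\nu'_a=\operatorname{sign}(a)\,\sin\big(\pi/(4\ell_*)\big)/t_0 .
\]
A \emph{link} consists of three couplers between the same two hubs. One has size $\ell+1$ and reference loads. The other two have size $\ell$, and their loads differ from the reference loads by $+\delta v$ and $-\delta v$, for some $v\in\real^8$.

\begin{lemma}[\textbf{Realization of a complex coupling}]\label{lem:link}
Given a complex number $c=O_h(1)$, there is an explicit $v=O_h(1)$ such that, for small $\delta$ and all $t\in[0,1/2]$:
\begin{enumerate}[(i)]
\item for every phase difference $y$ between the hubs, the internal nodes of the link have a distinguished equilibrium, which is smooth in $(y,t)$, is in phase at $(0,0)$, and has positive definite internal Hessian;
\item for $|y|\le1$, the energy of the link at this equilibrium is
\[
(t-t_0)^2\Psi(y,t)-\delta^2\Re(ce^{\ii y})+O_h\big(\delta^2|t-t_0|+\delta^3\big);
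\]
\item $\Psi$ is independent of $c$ and $\delta$, is even in $y$, and has moderate derivatives of each fixed order; moreover $\Psi(0,t)=0$ and $\Psi_{yy}(0,t)\ge t_0^4/C$.
\end{enumerate}
These statements remain true if the loads are changed by at most $\delta^3$.
\end{lemma}\smallskip
\begin{proof}
For part (i), consider one coupler. Let $\phi_a$ and $\phi'_a$ be the phases of the tips relative to their hubs. Put $Z=\sum_ae^{\ii\phi_a}$ and $Z'=\sum_ae^{\ii\phi'_a}$. The edges between tips have total energy $-\Re(e^{\ii y}Z\overline{Z'})$. They exert the forces
\[
f_a=-\Im\big(e^{\ii(\phi_a+y)}\overline{Z'}\big),\qquad f'_a=-\Im\big(e^{\ii(\phi'_a-y)}\overline Z\big).
\]
With all arm angles in $(-\pi/2,\pi/2)$, the internal equilibrium equations reduce to
\begin{equation}\label{eq:arm}
\phi_a=|a|\ell_*\arcsin(t\nu_a+f_a/q^2)+\arcsin(f_a/q)
\end{equation}
and their primed versions. The forces are bounded by $4$ and are $8$-Lipschitz in the tip phases for the maximum norm. For large $\ell$, the derivative of the right side of~\eqref{eq:arm} in $f_a$ lies in $(0,10^{-3}]$. So~\eqref{eq:arm} is a contraction and has a unique solution. Repeated differentiation bounds its derivatives of any fixed order in $(y,t,\nu,\nu')$ by polynomials in $\ell$. In particular, changing the loads by $\delta^3$ changes the energy by $O(\delta^3)$.

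In the Hessian, the edges of each arm have positive conductances, and their series conductance is at least $1000$. The edges between tips contribute a matrix of norm at most $8$. After the heavy nodes are eliminated, the block of the tips is therefore at least $992I$. This proves (i). The derivative in $y$ of the equilibrium energy is the current
\[
\mathcal I=\Im\big(e^{\ii y}Z\overline{Z'}\big).
\]

For part (ii), let $Z_0=\sum_a\exp(\ii|a|\ell_*\arcsin(t\nu_a))$ be the value of $Z$ without forces, and define $Z_0'$ likewise. At $t_0$ with reference loads, the phases $\phi_a=\phi'_a=a\pi/4$ give $Z=Z'=0$. They solve~\eqref{eq:arm} for every $y$, with zero forces.

Let $r$ be the distance of $(t,\nu,\nu')$ from this point. Then the forces and $Z,Z',Z_0,Z_0'$ are $O(r)$. Let $\chi_a=\chi_{-a}$ be the derivative of the right side of~\eqref{eq:arm} in $f_a$ at this point, and put $\chi=\frac12\sum_a\chi_a\le0.002$. Up to $O(r^2)$,
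\[
Z-Z_0=\sum_a\ii e^{\ii a\pi/4}\chi_af_a=\chi e^{-\ii y}Z'-\tfrac12e^{\ii y}\overline{Z'}\sum_a\chi_ae^{\ii a\pi/2}.
\]
The last sum vanishes, since each $a$ is odd and $\chi_a=\chi_{-a}$. With $W=e^{\ii y}Z$, we obtain $e^{\ii y}Z_0=W-\chi Z'+O(r^2)$. In the same way, $Z'_0=Z'-\chi W+O(r^2)$. Multiply the first relation by the conjugate of the second and take imaginary parts. This gives
\begin{equation}\label{eq:current}
\mathcal I=(1-\chi^2)^{-1}\Im\big(e^{\ii y}Z_0\overline{Z'_0}\big)+O(r^3).
\end{equation}

For $\delta=0$, the current of the link thus has a double zero at $t=t_0$ for every $y$. Write it as $(t-t_0)^2\Psi_y(y,t)$ with $\Psi(0,t)=0$. Taylor's formula with integral remainder bounds the derivatives of $\Psi$.

Now expand the current of the link in $\delta$. The linear terms of the two perturbed couplers cancel for every $t$. The coefficient of $\delta^2$ differs from its value at $t_0$ by $O_h(|t-t_0|)$. At $t_0$, the perturbation $\delta v$ gives
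\[
Z_0=\delta\Lambda+O_h(\delta^2),\qquad \Lambda=\ii\ell\tan\Big(\frac\pi{4\ell}\Big)\sum_a|a|e^{\ii a\pi/4}v_a,
\]
and similarly for $Z_0'$ with a coefficient $\Lambda'$. Using only the arms $a=\pm1$, choose $v$ so that $\Lambda=(1-\chi^2)c/2$ and $\Lambda'=1$. By~\eqref{eq:current}, the coefficient of $\delta^2$ at $t_0$ is then $\Im(ce^{\ii y})$. Integration in $y$ proves (ii).

For part (iii), take reference loads. The solution of~\eqref{eq:arm} is unique, so it respects the symmetry $(y,\phi_a,\phi'_a)\mapsto(-y,-\phi_{-a},-\phi'_{-a})$. Hence $\Psi$ is even. At $y=0$ the solution also respects the exchange of the hubs, so $Z=Z'$ is real. Since $|f_a|\le|Z|$, we have $|Z-Z_0|\le0.004|Z|$. With the tip phases held fixed, the second derivative of the energy in $y$ is $Z^2$. Each of the eight mixed derivatives has modulus at most $|Z|$. Taking the Schur complement gives
\[
\partial_y\mathcal I\big|_{y=0}\ge(1-8/992)Z^2\ge Z_0^2/2 .
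\]

Put $b=\sin(\pi/(4\ell+4))/t_0$, $\beta=\ell\arcsin t$, and $\beta'=(\ell+1)\arcsin(bt)$. For the two coupler sizes, $Z_0$ equals $z(\beta)$ and $z(\beta')$, where $z(\beta)=4\cos\beta\cos2\beta$. It remains to show that
\begin{equation}\label{eq:sep}
|z(\beta)|+|z(\beta')|\ge t_0^2|t-t_0|/C .
\end{equation}
If $t\le t_0/2$, then $\beta\le\pi/8$ and $z(\beta)\ge1$. So let $t\ge t_0/2$. Write $\arcsin t=\sum_js_jt^{2j+1}$, where $s_1=1/6$ and $0<s_j\le1/(4j+2)$ for $j\ge1$. Since $\beta=\beta'$ at $t_0$,
\[
\beta-\beta'=t\sum_{j\ge1}s_je_j\big(t^{2j}-t_0^{2j}\big),\qquad e_j=\ell-(\ell+1)b^{2j+1}.
\]
We have $b<1$ and $0\le b-\ell/(\ell+1)\le C\ell^{-2}$. So $e_j$ increases with $j$, $e_1\to2$ as $\ell\to\infty$, and $e_j\le\ell(1-b^{2j})\le2j$. For large $\ell$ this gives
\[
t_0^2|t-t_0|/12\le|\beta-\beta'|\le1/12<\pi/8 .
\]
Hence the distances of $\beta$ and $\beta'$ from $\frac\pi4\mathbb Z$ add up to at least $|\beta-\beta'|$. The zeros of the periodic function $z$ are simple and lie in $\frac\pi4\mathbb Z$. This proves~\eqref{eq:sep}, and with it the bound on $\Psi_{yy}(0,t)$ for $t\neq t_0$. Continuity covers $t=t_0$.
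\end{proof}

We can now assemble the network.

\begin{theorem}[\textbf{A network that evaluates a formula}]\label{thm:red}
One can construct in polynomial time a product network with at most $CN^2\ell$ nodes, masses in $\{1,100\sqrt\ell\}$, and rational frequencies, such that:
\begin{enumerate}[(i)]
\item if the formula is false, then $T>1/2$;
\item if the formula is true, then~\eqref{eq:series} has no analytic continuation along $[0,t_0]$, and so $T\le t_0<1/\ell$.
\end{enumerate}
\end{theorem}\smallskip
\begin{proof}
Take hubs $0,\dots,d$, and join each pair $j<k$ by the link for $c_{jk}$, with $y=x_j-x_k$. Add $-2\kappa h^{-6}\delta^2/t_0$ to the frequency of hub $d$, and the opposite amount to that of hub $0$. Round this number and all loads to rationals within $\delta^3$. The frequencies still sum to zero, and the construction takes polynomial time.

Set $x_0=0$ and place all internal nodes at their distinguished equilibrium. Let $E_t(\xi,\zeta)$ be the resulting energy divided by $\delta^2$. Its critical points are equilibria of the network. By the Schur complement formula, they are stable exactly when $\nabla^2E_t\succ0$. Lemmas~\ref{lem:phasor} and~\ref{lem:link} give
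\begin{equation}\label{eq:E}
E_t=V+\lambda(t)Q_t+O(h)+O_h\big(|t-t_0|+\delta\big),
\end{equation}
where, with $g=\frac d2\Psi_{yy}(0,t_0)h^2$,
\[
\lambda(t)=\frac{g(t-t_0)^2}{\delta^2},\qquad Q_t=\frac1g\sum_{j<k}\Psi(x_j-x_k,t).
\]
All $x_j$ are $O(h)$. For small $h$, the function $Q_t$ is therefore strongly convex, with inverse modulus $O_h(1)$, and has its minimum $0$ at the origin. If $|t-t_0|\le\sqrt\delta\le h$, then also
\begin{equation}\label{eq:Q}
Q_t=u^2+O(h),\qquad Q_t\ge u^2/(2d).
\end{equation}
The first relation holds because hub $1$ has $d$ links, $x_1=hu$, and the other phases are $O(h^2)$. The second uses only the link between hubs $0$ and $1$.

The curve $\Gamma$ has a moderate Lipschitz constant, by Lemma~\ref{lem:curve}(ii). Fix $\lambda_1\ge200d/\kappa$ such that $|\Gamma(s)|\le\rho/2$ for $s\le1/(1+\lambda_1)$. We choose $h$ after $\lambda_1$, and $\delta$ after $h$. Put $s=s(t)=1/(1+\lambda(t))$, and consider the moving cylinder
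\[
\mathcal Z_t=\{(\xi,\zeta):|\xi-\Gamma(s)|\le\rho,\ |\zeta|\le1/2\}.
\]
Call $t$ \emph{good} if $\nabla^2E_t\succ0$ on $\mathcal Z_t$ and the minimum of $E_t$ over $\mathcal Z_t$ is interior. We use two elementary facts for $|\zeta|\le1/2$. Wherever $\nabla^2U_s\succeq\sigma I$, the Hessian of $U_s+\kappa P$ is at least $\frac\kappa2I$. Wherever $|o|\le0.1$, we have $P\ge-0.1$, and $P\ge0.1$ if $\zeta=\pm1/2$.

\emph{Case 1: $|t-t_0|\ge\sqrt\delta$.} Here $\lambda\ge g/\delta\ge\lambda_1$, so $\mathcal Z_t$ contains the ball of radius $\rho/2$ about the origin. By~\eqref{eq:E}, $E_t/\lambda=Q_t+O_h(\delta)$. Thus $t$ is good for small $\delta$.

\emph{Case 2: $|t-t_0|\le\sqrt\delta$ and $\lambda\ge\lambda_1$.} Up to an error of $C^2$ norm at most $\kappa/100$,
\[
E_t=U_0+\kappa P+(\lambda Q_t-2u).
\]
The last bracket is convex, vanishes at the origin, and is at least $-2d/\lambda\ge-\kappa/100$ by~\eqref{eq:Q}. On $\mathcal Z_t$ we have $|\xi|\le2\rho$, so~\eqref{eq:rho} applies with $s=0$, and $|o|\le0.1$. On the face $|\xi-\Gamma(s)|=\rho$ we have $|\xi|\ge\rho/2$, so $U_0\ge\sigma\rho^2/8$. Hence $U_0+\kappa P\ge\kappa/10$ on the whole boundary, while it vanishes at the origin. Thus $t$ is good.

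\emph{Case 3: $\lambda\le\lambda_1$.} Here $|t-t_0|\le\sqrt\delta$. Completing the square in~\eqref{eq:E} and using~\eqref{eq:Q}, we get
\begin{equation}\label{eq:near}
E_t=U_s+\lambda(u-s)^2+\kappa P,
\end{equation}
again up to an error of $C^2$ norm at most $\kappa/100$. If the formula is false, then $|o|\le0.1$ on $\mathcal Z_t$. The right side of~\eqref{eq:near} then vanishes at $(\Gamma(s),0)$ and is at least $\kappa/10$ on the boundary. Its Hessian is at least $\frac\kappa2I$. Thus $t$ is good.

On an interval of good scales that starts at $0$, the minimizer is the only critical point in $\mathcal Z_t$. It is stable, and it is continuous in $t$ by the implicit function theorem. At $t=0$ it is the in-phase state. So it is the principal branch. For a false formula every $t\in[0,1/2]$ is good, which proves part (i).

For part (ii), suppose that the series continues along $[0,t_0]$. The continuation is a continuous real curve of equilibria. Its internal nodes stay at their distinguished equilibrium. Indeed, the set of scales at which they do so contains $0$ and is closed, and it is open by Lemma~\ref{lem:link}(i) and the implicit function theorem. So we obtain a continuous curve of critical points of $E_t$.

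Let $t_1\in(0,t_0)$ satisfy $\lambda(t_1)=\lambda_1$. By Cases 1 and 2, the curve is interior to $\mathcal Z_{t_1}$ at $t_1$. For $t\in[t_1,t_0]$, consider the longer cylinder given by $|\xi-\Gamma(s)|\le\rho$ and $|\zeta|\le3$, on which~\eqref{eq:near} holds. On its face $|\xi-\Gamma(s)|=\rho$, the outward derivative of $E_t$ is at least $\sigma\rho-6\kappa-\kappa/100>0$. On its faces $\zeta=\pm3$ we have $o\ge-0.1$, so $\partial_\zeta P\ge2.8$. The boundary therefore contains no critical point, and the curve stays inside up to $t_0$.

At $t_0$ we have $s=1$. Since the formula is true, $o\ge0.9$ on the cylinder. Hence $\partial_\zeta E_{t_0}\ge0.8\kappa-\kappa/100>0$ throughout, and the cylinder contains no critical point. This contradiction proves part (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} V. Ajjarapu and C. Christy. The continuation power flow: a tool for steady state voltage stability analysis. \emph{IEEE Trans. Power Systems}, 7, 1992.
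\bibitem{Bennett} C. H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Computing}, 18, 1989.
\bibitem{BV} D. Bienstock and A. Verma. Strong NP-hardness of AC power flows feasibility. arXiv:1512.07315.
\bibitem{Canny} J. Canny. Some algebraic and geometric computations in PSPACE. In \emph{ACM Symposium on Theory of Computing}, 1988.
\bibitem{DCB} F. D\"orfler, M. Chertkov, and F. Bullo. Synchronization in complex oscillator networks and smart grids. \emph{Proc. National Academy of Sciences}, 110, 2013.
\bibitem{ET} S. Even and R. E. Tarjan. Network flow and testing graph connectivity. \emph{SIAM J. Computing}, 4, 1975.
\bibitem{GPS} P. W. Goldberg, C. H. Papadimitriou, and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke--Howson solutions. \emph{ACM Trans. Economics and Computation}, 1, 2013.
\bibitem{Convex} C. Hartmann, P. C. B\"ottcher, D. Gross, and D. Witthaut. Synchronized states of power grids and oscillator networks by convex optimization. arXiv:2403.09185.
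\bibitem{HJB} E. Y. Huang, S. Jafarpour, and F. Bullo. Synchronization of coupled oscillators: the Taylor expansion of the inverse Kuramoto map. arXiv:1803.08277.
\bibitem{JB} S. Jafarpour and F. Bullo. Synchronization of Kuramoto oscillators via cutset projections. arXiv:1711.03711.
\bibitem{JHB} S. Jafarpour, E. Y. Huang, and F. Bullo. Synchronization of Kuramoto oscillators: inverse Taylor expansions. arXiv:1809.08720.
\bibitem{KKR} J. Kempe, A. Kitaev, and O. Regev. The complexity of the local Hamiltonian problem. \emph{SIAM J. Computing}, 35, 2006.
\bibitem{LTSW} S. Li, D. Tylavsky, D. Shi, and Z. Wang. Implications of Stahl's theorems to holomorphic embedding, Pt.~1: theoretical convergence. arXiv:2003.07478.
\bibitem{RK} J. Richter-Gebert and U. H. Kortenkamp. Complexity issues in dynamic geometry. Technical Report B-00-22, Freie Universit\"at Berlin, 2000.
\bibitem{Sclosa} D. Sclosa. Kuramoto networks with infinitely many stable equilibria. \emph{SIAM J. Applied Dynamical Systems}, 22, 2023.
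\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In \emph{ACM Symposium on Theory of Computing}, 1973.
\bibitem{Taylor} R. Taylor. Finding non-zero stable fixed points of the weighted Kuramoto model is NP-hard. arXiv:1502.06688.
\bibitem{Trias} A. Trias. The holomorphic embedding load flow method. In \emph{IEEE Power and Energy Society General Meeting}, 2012.
\bibitem{VM} M. Verwoerd and O. Mason. Global phase-locking in finite populations of phase-coupled oscillators. arXiv:0709.1558.
\bibitem{WT} D. Witthaut and M. Timme. Braess's paradox in oscillator networks, desynchronization and power outage. \emph{New J. Physics}, 14, 2012.
\end{thebibliography}

\end{document}
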